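\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\1{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\QEDB}{\hfill$\square$}

\begin{document}
\title{On Control Limit Policies for Risk-Averse Optimal Stopping Without Comonotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study control limit (threshold) policies for finite-horizon optimal stopping under nested risk measures. Ren, Fu, and Marcus showed that a decreasing one-step loss yields a control limit optimal policy when both the coherent risk measure and the state vector are comonotone. We replace their hypotheses by a matching condition on the risk envelopes, which is necessary and sufficient for backward induction to preserve monotonicity. It applies to every convex risk measure and to arbitrarily dependent state components. For convex models, including affine multi-asset models, the condition reduces to monotonicity of the one-step loss, so both comonotonicity assumptions can be deleted. For mean--semideviation, we obtain an exact test on totally ordered state spaces, and the same reduction under log-concave noise and a slope bound. In general, however, a decreasing one-step loss suffices on the line only for comonotone risk measures, and in higher dimensions only for the expectation. For conditional value-at-risk, deciding the exact condition is coNP-hard.
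\end{abstract}

\begin{IEEEkeywords}
Optimal stopping, convex risk measures, stochastic ordering, comonotonicity, control limit policy
\end{IEEEkeywords}

\section{Introduction}

Decisions such as when to sell a portfolio or terminate a contract are naturally modeled as optimal stopping problems. Aversion to risk can be built into these models by composing one-step risk measures, which keeps dynamic programming (DP) available \cite{rusz,ks,pls}. It is then useful to know in advance that some optimal policy is of control limit type, since the search for a policy becomes a search for a boundary.

In the risk-neutral case, monotone policies are classically obtained from modularity conditions \cite{topkis}. For stopping problems, Oh and \"Ozer \cite{oh} gave a more convenient criterion: the transition law is stochastically monotone, and the loss from postponing termination by exactly one period is monotone in the state. Under ambiguity, Riedel \cite{riedel} solved monotone stopping problems by identifying a stochastically worst prior, which reduces them to risk-neutral ones. Such a prior need not exist.

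The closest work, and the most general control limit result for nested risk measures that we know of, is due to Ren, Fu, and Marcus \cite[Theorem 3]{rfm}. They extend the criterion of \cite{oh} to distribution-invariant coherent risk measures under two further assumptions: the risk measure is additive on comonotone pairs, and the next state is a comonotone vector. The first assumption rules out mean--semideviation. The second rules out even two assets with independent random returns. Both serve to split a risk measure across a sum.

We determine what the induction actually requires when no such splitting is available. Our contributions are the following.
\begin{itemize}
\item \textbf{An exact condition.} Theorem~\ref{thm:main} gives a condition on the data of one period that is necessary and sufficient for that period to pass on the control limit structure. It assumes no comonotonicity, distribution invariance, positive homogeneity, or monotonicity of the stopping cost, and it contains \cite[Theorem 3]{rfm}.
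\item \textbf{Verifiable forms.} In convex models, a decreasing one-step loss suffices for every convex risk measure and every dependence structure (Theorem~\ref{thm:convex}). For mean--semideviation with comonotone states, only functions with a single jump need to be tested (Theorem~\ref{thm:jump}). With log-concave noise and a slope bound, a decreasing one-step loss again suffices (Theorem~\ref{thm:logconcave}).
\item \textbf{Limits of the one-step criterion.} We find all distribution-invariant convex risk measures for which the criterion of \cite{oh} is valid without further structure (Theorem~\ref{thm:rigid}). Consequently, neither comonotonicity assumption can simply be dropped. For conditional value-at-risk (CVaR), the exact condition has no polynomial-time test unless $\mathrm P=\mathrm{NP}$ (Proposition~\ref{prop:hard}).
\end{itemize}

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:exact}, \ref{sec:verify}, and \ref{sec:limits} treat the three contributions in order, and Section~\ref{sec:conc} closes with open questions.

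\section{Risk-Averse Optimal Stopping Problem}\label{sec:model}

This section fixes notation, records the dual representation we use, and states the result to be improved.

\subsection{Problem Formulation}

Let $T\ge2$, and let $\mathcal X\subseteq\R^n$ be a Borel set with the componentwise order $\preceq$. Monotonicity is meant in the weak sense, and $e_i$ is the $i$-th unit vector. A set is an \emph{upper set} if its indicator is increasing. In state $x$ at time $t<T$, stopping costs $s_t(x)$. Continuing costs $c_t(x)$ and leads to a state $\tilde X_{t+1}(x)$ with law $Q_t(\cdot|x)$. Stopping is forced at time $T$. The kernel $Q_t$ is \emph{stochastically increasing} if $Q_t(U|x)$ is increasing in $x$ for every Borel upper set $U$.

\begin{definition}
A \emph{convex risk measure} is a real-valued, convex, monotone functional $\rho$ with $\rho(0)=0$ and $\rho(Y+b)=\rho(Y)+b$ for $b\in\R$. It is \emph{coherent} if it is also positively homogeneous, and \emph{distribution-invariant} if $\rho(Y)$ depends only on the law of $Y$. It is \emph{comonotone} if $\rho(Y+Z)=\rho(Y)+\rho(Z)$ whenever $(Y(\omega)-Y(\omega'))(Z(\omega)-Z(\omega'))\ge0$ for all $\omega,\omega'$ outside a null set.
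\end{definition}

Each $\rho_t$ is a convex risk measure on the space $L^p$ of an atomless probability space, with $1\le p\le\infty$. Such a functional is norm continuous \cite{rs}. We write
\[
\rho_{t,x}(v):=\rho_t\big(v(\tilde X_{t+1}(x))\big),\qquad v\in\mathcal V .
\]
Here $\mathcal V$ is a linear space of Borel functions on $\mathcal X$ that contains the costs and all bounded Borel functions, and is closed under pointwise minima. For $v\in\mathcal V$, we require that $v(\tilde X_{t+1}(x))\in L^p$ and that $x\mapsto\rho_{t,x}(v)$ belong to $\mathcal V$. (A different space may be used in each period.) These conventions ensure that the DP recursion of \cite{rusz,rfm} is well defined:
\begin{equation}\label{eq:dp}
v_T=s_T,\qquad v_t(x)=\min\{s_t(x),\,c_t(x)+\rho_{t,x}(v_{t+1})\}.
\end{equation}

A decision rule is \emph{optimal} if it attains this minimum in every state. It is a \emph{control limit} rule in dimension $i$ if its action changes at most once along each line parallel to $e_i$. It is \emph{monotone} if its continuation region is an upper set, in which case it is a control limit rule in every dimension. A policy has one of these properties if all of its rules do.

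Let $\mathcal K$ be the cone of nonpositive decreasing functions in $\mathcal V$, and define
\[
(\Phi_tg)(x):=\rho_{t,x}(s_{t+1}+g)+c_t(x)-s_t(x).
\]
In the terminology of \cite{rfm}, the \emph{one-step loss} is $M_t:=\Phi_t0$ and the \emph{continuation loss} is $L_t:=\Phi_t(v_{t+1}-s_{t+1})$. Continuation is optimal where $L_t\le0$, and stopping is optimal where $L_t\ge0$. By \eqref{eq:dp},
\begin{equation}\label{eq:L}
L_{T-1}=M_{T-1},\qquad L_t=\Phi_t\big(\min\{0,L_{t+1}\}\big),\quad t\le T-2.
\end{equation}
A distribution-invariant $\rho_t$ respects first-order stochastic dominance, as one sees by coupling through quantile functions. If in addition $Q_t$ is stochastically increasing, it follows that
\begin{equation}\label{eq:fosd}
\rho_{t,x'}(g)\le\rho_{t,x}(g)\qquad\text{for all }g\in\mathcal K,\ x\preceq x'.
\end{equation}

\subsection{Dual Representation}

For a linear functional $P$ on $\mathcal V$, define the penalty $\pi_{t,x}(P):=\sup_{v\in\mathcal V}\{\inner vP-\rho_{t,x}(v)\}$. The \emph{risk envelope} $\mathcal A_t(x)$ is the set of $P$ with finite penalty. By the Hahn--Banach theorem, a real-valued convex function on a linear space has a linear subgradient at every point. Hence
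\begin{equation}\label{eq:dual}
\rho_{t,x}(v)=\max_{P\in\mathcal A_t(x)}\{\inner vP-\pi_{t,x}(P)\}.
\end{equation}
When $p<\infty$, the elements of $\mathcal A_t(x)$ are probability measures. When $\rho_t$ is coherent, their penalties vanish. For example, the envelope of CVaR at tail level $\alpha$ consists of the probability measures $P\le Q_t(\cdot|x)/\alpha$ \cite{rs}.

We write $P\preceq_{sd}P'$ if $\inner gP\ge\inner g{P'}$ for all $g\in\mathcal K$. On probability measures, this is first-order stochastic dominance.

\subsection{The Comonotone Theorem}

A random vector is \emph{comonotone} if its law is carried by a totally ordered Borel set. Theorem 3 of \cite{rfm} assumes, for every $t$, that $\rho_t$ is coherent, distribution-invariant, and comonotone, that each $\tilde X_{t+1}(x)$ is comonotone, and that $s_t$ and $M_t$ are decreasing. Its conclusion is that every $L_t$ is decreasing.

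We read that theorem as also assuming that $Q_t$ is stochastically increasing. This hypothesis appears in \cite[Proposition 2]{rfm} and is used in the last step of the theorem's proof. It cannot be omitted.

\begin{example}
Let $T=2$, $\mathcal X=\{0,1,2\}$, $s_t=0$, and $c_t=(1,1,-2)$, with deterministic transitions $0\to2$, $1\to1$, $2\to2$. Then $M_t=c_t$ is decreasing, but $L_0=(-1,1,-4)$ for every risk measure. \QEDB
\end{example}

\section{An Exact Condition for Control Limit Policies}\label{sec:exact}

For $P\in\mathcal A_t(x)$, define the one-step loss under $P$ by
\[
M_t(x;P):=\inner{s_{t+1}}P-\pi_{t,x}(P)+c_t(x)-s_t(x).
\]
Then \eqref{eq:dual} gives
\begin{equation}\label{eq:phi}
(\Phi_tg)(x)=\max_{P\in\mathcal A_t(x)}\{M_t(x;P)+\inner gP\}.
\end{equation}

\begin{definition}
Period $t$ has \emph{matching envelopes} if, for all $x\preceq x'$ and all $P'\in\mathcal A_t(x')$, there is $P\in\mathcal A_t(x)$ such that
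\begin{equation}\label{eq:match}
P\preceq_{sd}P'\qquad\text{and}\qquad M_t(x;P)\ge M_t(x';P').
\end{equation}
\end{definition}

Taken alone, the first requirement in \eqref{eq:match} is a standard extension of stochastic dominance to sets of measures \cite{montes}. The second, taken alone, says that $M_t$ is decreasing. The definition asks that a single $P$ meet both. For the expectation, the envelopes are singletons, and matching is the criterion of \cite{oh}.

\begin{theorem}\label{thm:main}
For each $t\le T-2$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] Period $t$ has matching envelopes.
\item[(b)] $\Phi_tg$ is decreasing for every $g\in\mathcal K$.
\item[(c)] A monotone optimal rule exists at time $t$ in every problem obtained by adding a constant to $c_t$ and replacing $c_{t+1}$ by a function in $\mathcal V$ that makes $L_{t+1}$ decreasing.
\end{enumerate}
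If these statements hold for all $t\le T-2$ and $M_{T-1}$ is decreasing, then every $L_t$ is decreasing, and some optimal policy is a control limit policy in every dimension.
\end{theorem}

The step from (b) to (a) is a Hahn--Banach argument in the tradition of Strassen \cite{strassen}. See \cite{yang} for the related duality between cones of test functions and optimization over dominated measures.

\begin{proof}
Write $s=s_{t+1}$.

\textbf{(a) implies (b).} Fix $g\in\mathcal K$ and $x\preceq x'$. Let $P'$ attain the maximum in \eqref{eq:phi} at $x'$, and let $P$ satisfy \eqref{eq:match}. Then
\[
(\Phi_tg)(x')=M_t(x';P')+\inner g{P'}\le M_t(x;P)+\inner gP\le(\Phi_tg)(x).
\]

\textbf{(b) implies (a).} Fix $x\preceq x'$ and $P'\in\mathcal A_t(x')$, and set
\[
\psi(v):=\inf_{g\in\mathcal K}\{\rho_{t,x}(v+g)-\inner g{P'}\},\qquad v\in\mathcal V.
\]
This is a partial infimum of a jointly convex function, so it is convex. Taking $g=0$ gives $\psi\le\rho_{t,x}$. By (b) and \eqref{eq:phi}, each $g\in\mathcal K$ satisfies $(\Phi_tg)(x)\ge(\Phi_tg)(x')\ge M_t(x';P')+\inner g{P'}$. Therefore
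\begin{equation}\label{eq:psi}
\psi(s)+c_t(x)-s_t(x)\ge M_t(x';P').
\end{equation}
In particular, $\psi(s)$ is finite. Since $2\psi(s)\le\psi(v)+\rho_{t,x}(2s-v)$, the function $\psi$ is finite everywhere. Let $P$ be a subgradient of $\psi$ at $s$, so that
\[
\psi(s)+\inner{v-s}P\le\psi(v)\le\rho_{t,x}(v),\qquad v\in\mathcal V.
\]
Then $\pi_{t,x}(P)\le\inner sP-\psi(s)$. Thus $P\in\mathcal A_t(x)$, and \eqref{eq:psi} gives $M_t(x;P)\ge M_t(x';P')$. Next, for $g\in\mathcal K$ and $k>0$, using $kg$ in the infimum that defines $\psi(s-kg)$ yields
\[
\psi(s)-k\inner gP\le\psi(s-kg)\le\rho_{t,x}(s)-k\inner g{P'}.
\]
Dividing by $k$ and letting $k\to\infty$ shows that $P\preceq_{sd}P'$.

\textbf{(b) implies (c).} By \eqref{eq:L}, the modified continuation loss at time $t$ is $\Phi_tg+b$ for some $g\in\mathcal K$ and $b\in\R$. It is decreasing, so the set where it is nonpositive is an upper set.

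\textbf{(c) implies (b).} Suppose $(\Phi_tg)(x)<(\Phi_tg)(x')$ for some $g\in\mathcal K$ and $x\preceq x'$. Replace $c_{t+1}$ by $c_{t+1}+g-L_{t+1}$, which changes the continuation loss at time $t+1$ to $g$. Add to $c_t$ a constant $b$ with $(\Phi_tg)(x)+b<0<(\Phi_tg)(x')+b$. Every optimal rule now continues at $x$ and stops at $x'$, so (c) fails.

The last assertion follows by backward induction. \textbf{Base case:} $L_{T-1}=M_{T-1}$ is decreasing. \textbf{Induction step:} If $L_{t+1}$ is decreasing, then $\min\{0,L_{t+1}\}\in\mathcal K$, so $L_t$ is decreasing by \eqref{eq:L} and (b). The policy that continues on $\{L_t\le0\}$ is optimal and monotone.
\end{proof}

\begin{remark}
Necessity is meant in the sense of (c). Matching is the weakest condition on the data of period $t$ that ignores the level of $c_t$ and supports the induction step. An individual instance may still have a control limit optimal policy without it.
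\end{remark}

We next recover the comonotone theorem. The following assumption collects its hypotheses, other than coherence and comonotonicity of $\rho_t$ and monotonicity of $M_t$.

\begin{assumption}\label{as:chain}
$\rho_t$ is distribution-invariant, $Q_t$ is stochastically increasing, $s_{t+1}$ is decreasing, and $\tilde X_{t+1}(x)$ is comonotone for every $x$.
\end{assumption}

\begin{proposition}\label{prop:spectral}
Let $t\le T-2$ and let Assumption~\ref{as:chain} hold. Suppose $\rho_t=\sup_\theta(\rho^\theta-\beta_\theta)$, where $\beta_\theta\in\R$ and each $\rho^\theta$ is a distribution-invariant comonotone convex risk measure. If the one-step loss $M_t^\theta$ computed with $\rho^\theta$ is decreasing for each $\theta$, then period $t$ has matching envelopes.
\end{proposition}

\begin{proof}
Two decreasing functions of a comonotone vector form a comonotone pair. Hence, for $g\in\mathcal K$,
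\[
(\Phi_tg)(x)=\sup_\theta\big\{M_t^\theta(x)+\rho^\theta\big(g(\tilde X_{t+1}(x))\big)-\beta_\theta\big\}.
\]
Each expression in braces is decreasing in $x$, by \eqref{eq:fosd} applied to $\rho^\theta$. This gives statement (b) of Theorem~\ref{thm:main}.
\end{proof}

With a single $\theta$, Proposition~\ref{prop:spectral} and Theorem~\ref{thm:main} give \cite[Theorem 3]{rfm}, and the splitting step above is the one used there. Kusuoka's theorem \cite{kusuoka} supplies representations of the required form for coherent risk measures that are not comonotone.

\section{Verifiable Conditions}\label{sec:verify}

We now evaluate the matching condition in two settings outside the scope of \cite[Theorem 3]{rfm}. The theorems in this section concern a fixed period $t\le T-2$. Matching always forces $M_t=\Phi_t0$ to be decreasing, so the question is when the converse holds.

\subsection{Arbitrary Risk Measures and Dependent State Components}

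\begin{assumption}\label{as:map}
$\tilde X_{t+1}(x)=f_t(x,W_t)$, where $W_t$ is a random vector with any joint law and $f_t(\cdot,w)$ is increasing for every $w$.
\end{assumption}

Define the \emph{realized one-step loss} $Z_t(x):=s_{t+1}(f_t(x,W_t))+c_t(x)-s_t(x)$, so that $M_t(x)=\rho_t(Z_t(x))$.

\begin{theorem}\label{thm:convex}
Let Assumption~\ref{as:map} hold.
\begin{enumerate}
\item[(i)] If $\rho_t$ is coherent and
\begin{equation}\label{eq:incr}
\rho_t\big(Z_t(x')-Z_t(x)\big)\le0\qquad\text{for all }x\preceq x',
\end{equation}
then period $t$ has matching envelopes.
\item[(ii)] Suppose $\mathcal X$ is a product of intervals that are unbounded above, and $Z_t(x)$ is convex in each coordinate of $x$ for every value of $W_t$. Then, for any convex risk measure $\rho_t$, period $t$ has matching envelopes if and only if $M_t$ is decreasing.
\end{enumerate}
\end{theorem}

\begin{proof}
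Fix $g\in\mathcal K$ and $x\preceq x'$. Put $Y=Z_t(x)+g(f_t(x,W_t))$ and $\Delta=Z_t(x')-Z_t(x)$. Since $g(f_t(x',W_t))\le g(f_t(x,W_t))$,
\[
(\Phi_tg)(x)=\rho_t(Y),\qquad(\Phi_tg)(x')\le\rho_t(Y+\Delta).
\]
By Theorem~\ref{thm:main}, it suffices to show that $\rho_t(Y+\Delta)\le\rho_t(Y)$. In case (i), this follows from subadditivity.

In case (ii), suppose $M_t$ is decreasing. We adapt the usual argument for directions of recession \cite[Section 8]{rock}. Because $\mathcal X$ is a product, we may assume that $x$ and $x'$ differ in one coordinate. For $\epsilon\in(0,1)$, the point $x_\epsilon=x+(x'-x)/\epsilon$ lies in $\mathcal X$, and $x'=(1-\epsilon)x+\epsilon x_\epsilon$. Thus $\Delta\le\epsilon(Z_t(x_\epsilon)-Z_t(x))$. Monotonicity and convexity of $\rho_t$ give
\[
\rho_t(Y+\Delta)\le\epsilon M_t(x_\epsilon)+(1-\epsilon)\,\rho_t\Big(\frac{Y-\epsilon Z_t(x)}{1-\epsilon}\Big).
\]
Bound $M_t(x_\epsilon)$ above by $M_t(x)$ and let $\epsilon\to0$. By continuity of $\rho_t$, the resulting bound tends to $\rho_t(Y)$.
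\end{proof}

Both applications of the comonotone theorem in \cite{rfm}, the average-rate forward and the sale with a deadline, have affine $Z_t$. By part (ii), their conclusions do not require a comonotone risk measure. The next example also removes the restriction to a single shock.

\begin{example}[Affine multi-asset models]
Let $\mathcal X=\R_+^n$ and $\tilde X_{t+1}(x)=A_tx+B_t$. The entries of the random matrix $A_t$ and vector $B_t$ are nonnegative, have all moments, and may be dependent in any way. Let $s_t(x)=k_t-a_t^\top x$ and $c_t=0$. Take $\rho_t$ coherent with $p<\infty$, and let $\mathcal V$ consist of the Borel functions of polynomial growth. Then
\[
Z_t(x)=Z_t(0)+\sum_ix_i\xi_{t,i},\qquad\xi_{t,i}:=a_{t,i}-a_{t+1}^\top A_te_i .
\]
If $\rho_t(\xi_{t,i})\le0$ for all $i$, subadditivity gives both \eqref{eq:incr} and monotonicity of $M_t$. Conversely, a decreasing $M_t$ forces $\rho_t(\xi_{t,i})=\lim_{r\to\infty}M_t(re_i)/r\le0$. Matching is therefore equivalent to $n$ scalar inequalities. If they hold in every period, some optimal policy is a control limit policy in all $n$ dimensions.

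For the sale of a basket with gross returns $W_{t,1},\dots,W_{t,n}$, the matrix $A_t$ is diagonal, and the inequalities read $a_{t,i}+\rho_t(-a_{t+1,i}W_{t,i})\le0$. For distribution-invariant $\rho_t$, they involve only the marginal laws of the returns. \QEDB
\end{example}

\subsection{Mean--Semideviation}

In this subsection, we drop convexity of the costs and take
\begin{equation}\label{eq:msd}
\rho_t(Y)=\E Y+\kappa\,\E(Y-\E Y)_+,\qquad0<\kappa\le1.
\end{equation}
This risk measure is coherent on $L^1$ and distribution-invariant \cite{rs}, but it is not comonotone. For a comonotone risk measure under Assumption~\ref{as:chain}, statement (b) of Theorem~\ref{thm:main} needs to be checked only at $g=0$. For \eqref{eq:msd}, one jump is enough.

\begin{theorem}\label{thm:jump}
Under Assumption~\ref{as:chain} and \eqref{eq:msd}, period $t$ has matching envelopes if and only if $\Phi_t(-k\1_U)$ is decreasing for every $k\ge0$ and every Borel upper set $U$.
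\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:main}. For sufficiency, fix $x\preceq x'$, and write $R=\rho_{t,x}$, $R'=\rho_{t,x'}$, $Q=Q_t(\cdot|x)$, $s=s_{t+1}$, and $\delta=(c_t-s_t)(x)-(c_t-s_t)(x')$. We must show that
\begin{equation}\label{eq:goal}
R'(s+g)\le R(s+g)+\delta,\qquad g\in\mathcal K.
\end{equation}
Each $g\in\mathcal K$ is the dominated limit of $-2^{-j}\sum_{i=1}^{j2^j}\1\{g\le-i2^{-j}\}$, and \eqref{eq:msd} is continuous in $L^1$. We may thus assume that $g=g_{k^*}$, where $g_k:=-\sum_{j=1}^Jk_j\1_{U_j}$ for $k\in\R^J_+$ and fixed upper sets $U_j$. Put $v=s+g_{k^*}$. The plan is to find one linear constraint on $k$, satisfied by $k^*$, under which $R(s+g_k)$ is affine.

Let $\mathcal C\subseteq\mathcal X$ be a totally ordered Borel set carrying $Q$. Split it into $B=\{y\in\mathcal C:v(y)>\inner vQ\}$ and $D=\mathcal C\setminus B$. The set $D$ is nonempty. Since $v$ is decreasing, every point of $B$ precedes every point of $D$. Define
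\[
\ell(u):=\lambda\inf_Bu+(1-\lambda)\sup_Du-\inner uQ,
\]
where $\lambda\in[0,1]$ is chosen so that $\ell(v)=0$. This is possible because $\inf_Bv\ge\inner vQ\ge\sup_Dv$. If $B$ is empty, take $\lambda=0$ and omit the first term.

The value $\ell(u)$ is finite whenever $u$ or $u-v$ is bounded. Infima and suprema over a totally ordered set are additive on decreasing functions, so
\[
\ell(s+g_k)=\ell(s)+\ell(g_k),\qquad\ell(g_k)=\sum_jk_j\,\ell(-\1_{U_j}).
\]
If $u$ is decreasing and $\ell(u)=0$, then $u\ge\inner uQ$ on $B$ and $u\le\inner uQ$ on $D$. For such $u$,
\begin{equation}\label{eq:linear}
R(u)=\inner uQ+\kappa\int_B\big(u-\inner uQ\big)\,dQ,
\end{equation}
and the right side is linear in $u$.

The polyhedron $\{k\in\R_+^J:\ell(s+g_k)=0\}$ contains $k^*$ and is cut from the orthant by one linear equation. Its vertices therefore have at most one nonzero coordinate. By the Minkowski--Weyl theorem, $k^*=\sum_iw_ik^i+d$, where the sum is a convex combination of vertices, $d\ge0$, and $\ell(g_d)=0$. Consequently,
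\begin{align*}
R'(v)&\le\sum_iw_iR'(s+g_{k^i})+R'(g_d)\\
&\le\sum_iw_iR(s+g_{k^i})+\delta+R(g_d)=R(v)+\delta.
\end{align*}
The first inequality uses coherence. The second uses the hypothesis and \eqref{eq:fosd}. The equality holds because \eqref{eq:linear} applies to $v$, to $g_d$, and to each $s+g_{k^i}$. This proves \eqref{eq:goal}.
\end{proof}

For finite $\mathcal X\subset\R$, this is a polynomial-time test. There are $|\mathcal X|+1$ upper sets, and each map $k\mapsto\rho_{t,x}(s_{t+1}-k\1_U)$ is piecewise linear with at most $|\mathcal X|$ breakpoints. For the following class of models, the test at $k=0$ implies all the others.

\begin{assumption}\label{as:lc}
$\mathcal X=\R$ and $\tilde X_{t+1}(x)=m_t(x)+W_t$, where $m_t$ is increasing and $W_t$ has a log-concave density. For some $A>0$, all difference quotients of $-s_{t+1}$ lie in $[\kappa A,A]$.
\end{assumption}

\begin{theorem}\label{thm:logconcave}
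Under Assumption~\ref{as:lc} and \eqref{eq:msd}, period $t$ has matching envelopes if and only if $M_t$ is decreasing.
\end{theorem}

\begin{proof}
Write $s=s_{t+1}$ and $\Psi_v(z)=\rho_t(v(z+W_t))$. Then $\Phi_tg=M_t+(\Psi_{s+g}-\Psi_s)\circ m_t$. Assumption~\ref{as:chain} holds, so by Theorem~\ref{thm:jump} it suffices to show that $\Psi_{s+g}-\Psi_s$ is decreasing when $g=-k\1_U$.

Mollifying $s$ and $g$ preserves their monotonicity and the slope bounds on $s$. For each $z$, the mollified functions converge in $L^1$ under the law of $z+W_t$. We may therefore assume that $g$ is bounded and that $a:=-s'\in[\kappa A,A]$ and $\gamma:=-g'\ge0$ are continuous and bounded.

Fix $z$. Let $Y=z+W_t$ have density $q$ and distribution function $F$, and put $\overline F=1-F$. By log-concavity, $q/\overline F$ is increasing on $\{F<1\}$ and $q/F$ is decreasing on $\{F>0\}$ \cite{bb}. Since $s$ and $s+g$ are continuous and strictly decreasing, there are unique $\theta_0,\theta_1$ with
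\[
s(\theta_0)=\E s(Y),\qquad(s+g)(\theta_1)=\E(s+g)(Y),
\]
and $0<F(\theta_j)<1$. Subtracting these equations and applying Fubini's theorem gives
\begin{equation}\label{eq:balance}
\int_{\theta_0}^{\theta_1}a=g(\theta_1)-\E g(Y)=\int_{\theta_1}^\infty\gamma\overline F-\int_{-\infty}^{\theta_1}\gamma F .
\end{equation}
Define $H(u,\theta):=\E\big[u(Y)\big(1+\kappa\1\{Y<\theta\}-\kappa F(\theta)\big)\big]$. Because $Y$ has no atoms, dominated convergence permits differentiation under the expectations in \eqref{eq:msd}. This yields $\Psi_s'(z)=-H(a,\theta_0)$ and $\Psi_{s+g}'(z)=-H(a+\gamma,\theta_1)$. With $\bar a=\E a(Y)$, we obtain
\[
G:=\Psi_s'(z)-\Psi_{s+g}'(z)=H(\gamma,\theta_1)+\kappa\int_{\theta_0}^{\theta_1}(a-\bar a)q .
\]
It remains to show that $G\ge0$.

\textbf{Case $\theta_1\ge\theta_0$.} Let $h=q(\theta_1)/\overline F(\theta_1)$. Then $q\ge h\overline F$ to the right of $\theta_1$, and $q\le h$ to its left. The weight in $H$ is at least $1-\kappa$, so \eqref{eq:balance} gives
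\[
H(\gamma,\theta_1)\ge(1-\kappa)h\int_{\theta_1}^\infty\gamma\overline F\ge(1-\kappa)h\int_{\theta_0}^{\theta_1}a\ge(1-\kappa)\int_{\theta_0}^{\theta_1}aq .
\]
Hence $G\ge\int_{\theta_0}^{\theta_1}(a-\kappa\bar a)q\ge0$, because $a\ge\kappa A\ge\kappa\bar a$.

\textbf{Case $\theta_1<\theta_0$.} Let $h=q(\theta_1)/F(\theta_1)$. Then $q\ge hF$ to the left of $\theta_1$, and $q\le h$ to its right. The weight in $H$ is nonnegative, and it is at least $1$ on $\{Y<\theta_1\}$. By \eqref{eq:balance},
\[
H(\gamma,\theta_1)\ge h\int_{-\infty}^{\theta_1}\gamma F\ge h\int_{\theta_1}^{\theta_0}a\ge\int_{\theta_1}^{\theta_0}aq .
\]
Hence $G\ge\int_{\theta_1}^{\theta_0}\big((1-\kappa)a+\kappa\bar a\big)q\ge0$.
\end{proof}

\begin{example}[Selling under a progressive tax]
Let $\kappa<1$, and let the gain on an asset follow a Gaussian random walk. Let $-s_{t+1}$ be the gain net of a smooth tax whose marginal rate is strictly increasing and lies in $[0,1-\kappa]$. Assumption~\ref{as:lc} holds with $A=1$. Thus a decreasing $M_t$ gives matching envelopes, whatever the holding cost $c_t$.

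This conclusion is not available from \eqref{eq:incr}. If $c_t$ makes $M_t$ constant, then in the notation of the proof, $\frac{d}{dx}\E Z_t(x)=\kappa\,\mathrm{Cov}(a(Y),\1\{Y<\theta_0\})>0$. Since $\rho_t\ge\E$, condition \eqref{eq:incr} fails. \QEDB
\end{example}

\section{Limits of the One-Step Criterion}\label{sec:limits}

Theorems~\ref{thm:convex} and~\ref{thm:logconcave} use structure in the dynamics and costs. We now show that some such structure is indispensable.

\subsection{Risk Measures for Which the One-Step Loss Suffices}

Fix a distribution-invariant convex risk measure $\rho$. Call a problem \emph{regular} if $T=2$, $\mathcal X=\{0,\dots,N\}^n$ for some $N$, the data $(\rho,Q,c,s)$ do not depend on time, $Q$ is stochastically increasing, and $s$ and $M$ are decreasing. Call $\rho$ \emph{$n$-admissible} if every regular problem in dimension $n$ has an optimal policy that is a control limit policy in at least one dimension.

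\begin{theorem}\label{thm:rigid}
The risk measure $\rho$ is $1$-admissible if and only if it is comonotone. For $n\ge2$, it is $n$-admissible if and only if it is the expectation.
\end{theorem}

Other properties that force a distribution-invariant functional to be the mean are studied in \cite{bellini}.

\begin{proof}
For $n=1$, sufficiency follows from Proposition~\ref{prop:spectral} and Theorem~\ref{thm:main}. For the expectation, $P=Q(\cdot|x)$ satisfies \eqref{eq:match} in any dimension. For necessity, let $\rho$ be $n$-admissible.

\textbf{Step 1: an inequality for increments.} Let $\mu\preceq_{sd}\mu'$ be probability measures on a finite set $E\subset\{x\in\mathbb Z_+^n:\|x\|_1\ge2\}$, and let $s,g$ be decreasing on $E$. For $X\sim\nu$, write $\Gamma(\nu)=\rho((s+g)(X))-\rho(s(X))$. We claim that
\begin{equation}\label{eq:gamma}
\Gamma(\mu')\le\Gamma(\mu).
\end{equation}
Suppose not. After subtracting a constant from $g$, we may assume that $g<0$, so that $\Gamma(\mu)<\Gamma(\mu')<0$. Take a grid $\mathcal X\supseteq E$ with $N\ge2$. Extend each $u\in\{s,g\}$ by $u(x)=\max\{u(y):y\in E,\ y\succeq x\}$, using the value $\min_Eu$ when there is no such $y$. The extensions are decreasing, and $g$ remains negative.

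Set $Q(\cdot|0)=\mu$ and $Q(\cdot|x)=\mu'$ for $x\ne0$. Pick $b\in(-\Gamma(\mu'),-\Gamma(\mu))$, and note that $b>0$. Choose $c$ so that $M(x)=b$ when $\|x\|_1\le1$ and $M(x)=g(x)$ otherwise. This problem is regular, and $\min\{0,L_1\}=g$ on $E$. By \eqref{eq:L}, for every $i$,
\[
L_0(0)=b+\Gamma(\mu)<0,\quad L_0(e_i)=b+\Gamma(\mu')>0,\quad L_0(2e_i)=g(2e_i)+\Gamma(\mu')<0.
\]
Every optimal rule thus changes action at least twice along every axis. This contradicts admissibility and proves \eqref{eq:gamma}.

\textbf{Step 2: choice of the measures.} Take a partition $B_1,\dots,B_k$ of the probability space with probabilities $p_j>0$, and put $R(y)=\rho(\sum_jy_j\1_{B_j})$ for $y\in\R^k$. Let $u_j=2j$ if $n=1$, and $u_j=(2j,k-j,0,\dots,0)$ if $n\ge2$. Let $u_j'=u_j+e_1$. Let $\mu$ and $\mu'$ give mass $p_j$ to $u_j$ and $u_j'$, respectively, and let $E$ consist of these $2k$ points. Given $y,y',h\in\R^k$, set $\epsilon=\|y-y'\|_\infty$ and
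\[
s(u_j)=y_j,\qquad s(u_j')=y_j'-\epsilon,\qquad g(u_j)=g(u_j')=h_j.
\]
Note that $y_j-2\epsilon\le s(u_j')\le y_j$. Whenever $s$ and $g$ are decreasing on $E$, inequality \eqref{eq:gamma} and translation invariance give
\begin{equation}\label{eq:R}
R(y'+h)-R(y')\le R(y+h)-R(y).
\end{equation}

\textbf{Step 3: $n\ge2$.} Points of $E$ with different indices $j$ are incomparable, so \eqref{eq:R} holds for all $y,y',h$. Exchanging $y$ and $y'$ and taking $y'=0$ gives $R(y+h)=R(y)+R(h)$. By continuity, $\rho$ is linear on simple random variables. By distribution invariance, $\rho(\1_B)$ is a function of the probability of $B$. On an atomless space this function is additive and increasing on $[0,1]$, with value $1$ at $1$, so it is the identity. Thus $\rho=\E$ on simple random variables, and on $L^p$ by continuity.

\textbf{Step 4: $n=1$.} Let $O=\{y:y_1>\dots>y_k\}$, and fix $h$ in its closure $\overline O$. Then \eqref{eq:R} holds whenever $y_j-y_{j+1}\ge2\epsilon$ for all $j<k$. Near any point of $O$, it therefore holds in both directions. So $y\mapsto R(y+h)-R(y)$ is locally constant on the connected set $O$. By continuity it is constant on $\overline O$, where its value at $0$ is $R(h)$.

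Any two comonotone simple random variables correspond to vectors $y,h\in\overline O$ for a suitable partition, so $\rho$ is additive on such pairs. A general comonotone pair is an $L^p$ limit of simple comonotone pairs, obtained by applying increasing step functions. Hence $\rho$ is comonotone.
\end{proof}

In particular, \cite[Theorem 3]{rfm} becomes false for every distribution-invariant coherent risk measure that is not comonotone. If its assumption on the state vector is deleted instead, it becomes false for every comonotone risk measure other than the expectation, already in the plane.

\subsection{Complexity of the Exact Condition}

One might hope for a general test as simple as Theorem~\ref{thm:jump}. The next result rules out an efficient one unless $\mathrm P=\mathrm{NP}$.

\begin{proposition}\label{prop:hard}
Deciding whether a period has matching envelopes is coNP-hard when the input is an explicitly listed set $\mathcal X\subseteq\{0,1\}^n$, rational costs and transition probabilities, and a rational CVaR level. This remains true when $Q_t$ is stochastically increasing and $s_{t+1}$ and $M_t$ are decreasing.
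\end{proposition}

\begin{proof}
Deciding whether a graph has a clique of size $r\ge2$ is NP-complete \cite{karp}. Let the graph have $N$ vertices and $m$ edges, and put $k=\binom r2$. We may assume that no vertex is isolated and that $m>k$, so $N\ge r+1$.

Take $n=N+1$. The states are $0$, the vertex states $e_1,\dots,e_N$, the state $e_n$, and an edge state $e_i+e_j+e_n$ for each edge $ij$. Let $Q_t(\cdot|0)$ give mass $1/(mN)$ to each vertex state and the remainder to $e_n$. For $x\ne0$, let $Q_t(\cdot|x)$ be uniform on the edge states. Set $s_{t+1}(x)=1-x_n$ and $\alpha=k/m$. Let $c_t-s_t$ equal $0$ at the origin and $(r+1)/(kN)$ elsewhere.

Moving each vertex mass to an incident edge, and filling the edges from $e_n$, shows that $Q_t$ is stochastically increasing. The envelope at $0$ allows mass at most $1/(kN)$ on each vertex state and any mass on $e_n$. Moreover, $M_t(0;P)$ is the total mass of $P$ on vertex states. For $x'\ne0$, we have $M_t(x';P')=(r+1)/(kN)\le1/k=M_t(0)$ for all $P'\in\mathcal A_t(x')$. Thus $M_t$ is decreasing.

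Pairs of nonzero states are matched by $P=P'$. For a pair $(0,x')$ with $x'\ne0$, the measures $P'$ that can be matched form a convex set. It therefore suffices to consider the extreme points of $\mathcal A_t(x')$, which are the uniform measures on sets of $k$ edges.

Let $P'$ be such a measure, and suppose its edges cover $j$ vertices. A measure $P\preceq_{sd}P'$ cannot charge an uncovered vertex $i$, since the upper set $\{x_i=1\}$ is $P'$-null. Hence $M_t(0;P)\le j/(kN)$. Equality is attained by placing $1/(kN)$ on each covered vertex and the remainder on $e_n$. This measure is dominated by $P'$, by the same transport as above.

Matching therefore holds exactly when every set of $\binom r2$ edges covers at least $r+1$ vertices, that is, when the graph has no clique of size $r$.
\end{proof}

\section{Conclusions}\label{sec:conc}

Backward induction under a convex risk measure preserves a decreasing continuation loss exactly when the risk envelopes match. The comonotone theorem of \cite{rfm} is one case in which matching reduces to monotonicity of the one-step loss. Convex models are a second, with no restriction on the convex risk measure or on the dependence among state components. Mean--semideviation with log-concave noise and a slope bound is a third. Theorem~\ref{thm:rigid} and Proposition~\ref{prop:hard} show that no such reduction holds in general. We have not determined the best slope bound in Assumption~\ref{as:lc}, nor an analogue of Theorem~\ref{thm:jump} for entropic value-at-risk.

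\end{document}
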